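# A short proof that blended OOMs define stochastic processes, with an application to learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger obtained continuous-valued observable operator models (OOMs) by blending the operators of a discrete OOM with probability densities. His main theorem says that a blended OOM generates a process with the prescribed distribution, and that blending respects equivalence and stationarity. We prove this theorem in full from a single identity, which exhibits the blended process as the discrete one observed through memoryless noise. For stationary ergodic data and known, linearly independent densities, we also obtain a learning procedure that is almost surely asymptotically correct and needs no bound on the dimension. It chooses the dimension differently from the original procedure, whose rule is shown to fail on a four-dimensional example.

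**key words:** observable operator models, memoryless channels, dimension estimation

**Zusammenfassung.** Jaegers Hauptsatz über gemischte („blended“) OOMs wird aus einer einzigen Identität hergeleitet: Der kontinuierlichwertige Prozess ist eine gedächtnislos verrauschte Beobachtung des diskreten. Für stationäre, ergodische Daten und bekannte, linear unabhängige Dichten ergibt sich außerdem ein fast sicher konsistentes Lernverfahren. Die ursprüngliche Regel zur Dimensionswahl wird dabei ersetzt, da sie an einem Beispiel versagt.

**Stichwörter:** Observable Operator Modelle, gedächtnislose Kanäle, Dimensionsschätzung

## 1 Introduction

This report gives a short proof of the theorem on which Jaeger's continuous-valued OOMs rest [6, Prop. 1], and then applies the same idea to his learning task. Background on discrete OOMs is available in [7] [10]. We first collect the notation.

Let $X=(X_t)_{t\ge 0}$ take values in a set $E$ of $n$ symbols. For a word $u=a_0\ldots a_{r-1}$ of length $|u|=r$, write $P(u)=P(X_0=a_0,\ldots,X_{r-1}=a_{r-1})$. The empty word $\varepsilon$ has $P(\varepsilon)=1$. An *OOM* of $X$ is a structure $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in E},w_0)$, consisting of $m\times m$ matrices and a vector, such that for all words

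$$P(u)=\mathbf 1\,\tau_u w_0,\qquad\text{where }\tau_u=\tau_{a_{r-1}}\cdots\tau_{a_0},\quad \mathbf 1=(1,\ldots,1).\tag{1}$$

OOMs of the same process are called *equivalent*, and one with the least possible $m$ is *minimal-dimensional*.

Estimates are compared in the following coordinates. Partition the words of some fixed length into *characteristic events* $A_1,\ldots,A_m$. Put $\tau_A=\sum_{u\in A}\tau_u$, and let $\varrho$ be the matrix with rows $\mathbf 1\tau_{A_i}$. If $\varrho$ is invertible, the *interpretable version* of $\mathcal A$ is

$$\mathcal A(A_1,\ldots,A_m)=(\mathbb R^m,(\varrho\tau_a\varrho^{-1})_{a\in E},\varrho w_0).\tag{2}$$

The only earlier proof of the main theorem known to us is the one in [6]. It obtains nonnegativity from the invariant cone theorem of [7], and the distribution from a recursion for normalized states. For stationarity it passes to a minimal-dimensional OOM and invokes a criterion from [5]. The proof below needs none of these tools, and uses nothing about OOMs except (1).

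Its idea is borrowed from semi-continuous hidden Markov models (HMMs), where one draws a symbol first and a real value afterwards. That construction appears in the HMM case in [6, Prop. 2], and a sum over words occurs in the last calculation of the original proof. Our point is that the construction needs no hidden Markov chain, and that the whole theorem follows if one starts from it.

## 2 Blended OOMs as noisy observations

The following definition is from [6].

**Definition 1** *Let $\mathcal A$ be an OOM of $X$, let $I\subseteq\mathbb R^q$ be an interval with Borel σ-algebra $\mathcal B$, and let $(\nu_a)_{a\in E}$ be probability densities on $I$, the* membership functions. *For $x\in I$ and $J\in\mathcal B$ put*

$$\tau_x=\sum_{a\in E}\nu_a(x)\,\tau_a,\qquad \tau_J=\int_J\tau_x\,dx.$$

*The structure $\mathcal C=(\mathbb R^m,(\tau_J)_{J\in\mathcal B},w_0)$ is said to be* blended *from $\mathcal A$.*

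Define a process $Y$ by running $X$ and then, given $X$, drawing the $Y_t$ independently with densities $\nu_{X_t}$. We call $Y$ the *noisy observation* of $X$. In the language of information theory, it is the output of a memoryless channel with input $X$. The main theorem reads as follows.

**Proposition 1** *Let $\mathcal C$ be blended from an arbitrary OOM $\mathcal A$ of $X$ via arbitrary densities $(\nu_a)_{a\in E}$. Starting from $w_0$, for $t=0,1,\ldots$ draw $x_t$ according to $\sum_a(\mathbf 1\tau_aw_t)\,\nu_a$ and put $w_{t+1}=\tau_{x_t}w_t/\mathbf 1\tau_{x_t}w_t$.*

1. *Almost surely, every draw is made from a probability density and every denominator is positive. The generated process is distributed like the noisy observation $Y$, and*
$$P(Y_0\in J_0,\ldots,Y_{r-1}\in J_{r-1})=\mathbf 1\,\tau_{J_{r-1}}\cdots\tau_{J_0}w_0.\tag{3}$$
2. *Replacing $\mathcal A$ by an equivalent OOM does not change this distribution.*
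3. *If $X$ is stationary, so is the generated process.*

All proofs are in the Appendix. The connection with HMMs [6, Prop. 2] is an immediate consequence.

**Proposition 2** *Let $\mathcal A$ be an OOM of the output of an HMM with emission probabilities $P(a\mid s)$. Then $\mathcal C$ generates the output of the HMM that has the same hidden chain and emission densities $\sum_aP(a\mid s)\,\nu_a$.*

## 3 Recovering the discrete process from the blended one

For $u=a_0\ldots a_{r-1}$ let $\nu_u(x_0,\ldots,x_{r-1})=\nu_{a_0}(x_0)\cdots\nu_{a_{r-1}}(x_{r-1})$, a probability density on $I^r$. The next statement collects Propositions 3–5 of [6]. Linear independence of densities is always meant modulo null sets.

**Proposition 3**

1. *Blending $(\mathbb R^m,(\tau_u)_{u\in E^r},w_0)$ via $(\nu_u)_{u\in E^r}$ describes and generates $Y$ cut into blocks of length $r$.*
2. *Let the $\nu_a$ be square integrable, with Gram matrix $T$. Then $T$ is invertible iff the $\nu_a$ are linearly independent. The Gram matrix of $(\nu_u)_{u\in E^r}$ is the Kronecker power $T^{\otimes r}$, and it maps $(P(u))_u$ to $(\mathbb E[\nu_u(Y_0,\ldots,Y_{r-1})])_u$.*
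3. *Merge two symbols $a,a'$ with $P(a)+P(a')>0$ into one, with operator $\tau_a+\tau_{a'}$ and membership function $(P(a)\nu_a+P(a')\nu_{a'})/(P(a)+P(a'))$. This leaves the distribution of $Y_0$ unchanged. Hence point 2 with $r=1$, applied to the merged model, holds with expectations taken over the original $Y_0$.*

For learning it is convenient to undo the noise once and for all, by functions dual to the $\nu_a$. This device is familiar from the estimation of mixing proportions [9] and from denoising [12]. From now on, $w_t$ is the state obtained by applying the update of Proposition 1 to $Y_0,\ldots,Y_{t-1}$.

**Proposition 4** *Let the $\nu_a$ be linearly independent. One can construct from them bounded functions $g_a$ with $\int g_a\nu_b\,dx=\delta_{ab}$ and $\sum_ag_a(Y_t)=1$ almost surely. For a word $v=a_0\ldots a_{r-1}$ put $G_t(v)=g_{a_0}(Y_t)\cdots g_{a_{r-1}}(Y_{t+r-1})$, with $G_t(\varepsilon)=1$. Then*

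$$\mathbb E[\,G_t(v)\mid Y_0,\ldots,Y_{t-1}]=\mathbf 1\,\tau_v w_t,\qquad\text{in particular}\qquad \mathbb E[G_0(v)]=P(v).\tag{4}$$

## 4 Learning blended OOMs

The task is the one posed in [6, Sec. 4]. We observe $Y_0,\ldots,Y_N$ from a stationary, ergodic process blended from an unknown minimal-dimensional OOM $\mathcal A$ of unknown dimension $m$. The membership functions are known and linearly independent. We wish to recover $m$ and, up to equivalence, $\mathcal A$.

### 4.1 First step: choosing the dimension

For large $N$, put $l=\lceil\sqrt{\log N}\,\rceil$ and $M=N-2l+1$. For $|u|\le 2l+1$ let

$$\tilde P(u)=\frac1M\sum_{t=0}^{M-1}G_t(u).$$

Form the matrix $\tilde H$ with entry $\tilde P(uv)$ in row $v$ and column $u$, where $u,v$ range over all words of length at most $l$. Let $k$ be the number of singular values of $\tilde H$ that exceed $N^{-1/4}$.

### 4.2 Second step: computing the model

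A *selection* of size $k$ consists of words $u_1,\ldots,u_k$ and $v_1,\ldots,v_k$, all shorter than $k$, with $u_1=v_1=\varepsilon$. Among the selections whose words have length at most $l$, take one that maximizes $|\det\tilde V|$, where

$$\tilde V=(\tilde P(u_jv_i))_{i,j},\qquad \tilde W_a=(\tilde P(u_jav_i))_{i,j}.$$

If the maximum is zero, return any model. Otherwise return the model $\tilde{\mathcal A}$ given by

$$\tilde\tau_a=R\,\tilde W_a\tilde V^{-1}R^{-1},\qquad \tilde w_0=R\,\tilde Ve_1.\tag{5}$$

Here $e_1$ is the first unit vector, and $R$ subtracts all other coordinates from the first one, so that $\mathbf 1R=e_1^{\mathsf T}$. Up to this change of coordinates, (5) is the usual OOM learning equation [7] [10]. Since $\tilde P(\varepsilon)=1$ and $\sum_a\tilde P(ua)=\tilde P(u)$, the estimate satisfies the normalizations $\mathbf 1\tilde w_0=1$ and $\mathbf 1\sum_a\tilde\tau_a=\mathbf 1$.

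**Proposition 5** *Under the assumptions of this section, the following holds with probability one.*

(i) *$k=m$ for all sufficiently large $N$.*

(ii) *If $\mathcal A(A_1,\ldots,A_m)$ exists, then $\tilde{\mathcal A}(A_1,\ldots,A_m)$ exists for all sufficiently large $N$ and converges to it entrywise.*

### 4.3 Comparison with the original procedure

Conclusions (i) and (ii) are asserted in [6, Sec. 4.3] for a different procedure. That procedure increases the word length $l$ only until it meets a numerically rank-deficient matrix, and then merges rows and columns. We do not prove the assertion for that procedure, because its dimension rule can stop too early. Its final step is sound.

**Proposition 6**

1. *There is an instance of the learning task with $m=4$ on which, almost surely, the procedure of [6] yields no model of dimension above 2 once $N$ is large.*
2. *In the learning task, let the $\nu_a$ also be square integrable. Fix $l$ and two partitions $(A'_i)$, $(B_j)$ of $E^l$ into $m$ classes, such that $V=(P(B_jA'_i))_{i,j}$ is invertible. Then the estimate $\tilde\tau_a=\tilde W_a\tilde V^{-1}$, $\tilde w_0=\tilde V\mathbf 1^{\mathsf T}$ that [6] computes from these partitions satisfies (ii) almost surely.*

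## 5 Discussion

The matrices of an OOM may have negative entries, which makes the validity of a blend look like a question about invariant cones. But the word probabilities are nonnegative, and the blended density is a mixture with these weights. This is all that Proposition 1 requires.

The learning result combines this view with known techniques. The rank argument for minimal models goes back at least to Carlyle and Paz [2]. Wu and Noé [13] prove consistency in probability of spectral OOM learning, also for continuous data, when the dimension is given. Lehéricy [8] estimates the order almost surely by thresholding singular values, for HMMs with an invertible transition matrix and linearly independent emission densities. Splitting future statistics into a linear function of the state plus unpredictable noise is familiar from predictive state regression [4] and subspace identification [11]. Here that split removes any need for mixing estimates.

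Proposition 5 is purely asymptotic, and we make no claim about the computational or statistical efficiency of the procedure. As in [6], an estimate from finite data may assign negative values to some words.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

For $\bar x=x_0\ldots x_{r-1}$ write $\tau_{\bar x}=\tau_{x_{r-1}}\cdots\tau_{x_0}$. Multiplying out and using (1) gives

$$f(\bar x):=\mathbf 1\,\tau_{\bar x}w_0=\sum_{a_0\ldots a_{r-1}\in E^r}P(a_0\ldots a_{r-1})\,\nu_{a_0}(x_0)\cdots\nu_{a_{r-1}}(x_{r-1}).\tag{6}$$

The right-hand side is the joint density of $Y_0,\ldots,Y_{r-1}$. Integrating over $J_0\times\cdots\times J_{r-1}$ therefore yields (3). The right-hand side also shows that $f\ge0$ and, since $\sum_aP(ua)=P(u)$, that $\int_If(\bar xx)\,dx=f(\bar x)$ for every $\bar x$.

Suppose the generator has produced $\bar x$ with $f(\bar x)>0$ and is in state $w=\tau_{\bar x}w_0/f(\bar x)$. This is true at the start, when $\bar x$ is empty and $f(\bar x)=1$. The next value $x$ is drawn according to

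$$\sum_a(\mathbf 1\tau_aw)\,\nu_a(x)=\mathbf 1\tau_xw=\frac{f(\bar xx)}{f(\bar x)},$$

which is the conditional density of $Y_r$ given the history $\bar x$. Almost surely it is positive at the drawn value. The new state is then $\tau_{\bar xx}w_0/f(\bar xx)$, so the induction continues. Thus the generator is well defined and has the same successive conditional densities as $Y$. This proves point 1.

The distribution of $Y$ is determined by that of $X$ and by the $\nu_a$, which is point 2. Since $(Y_{t+1})_t$ is the noisy observation of $(X_{t+1})_t$, point 3 follows as well. $\square$

### 6.2 Proof of Proposition 2

Draw the hidden chain, then the symbols $X_t$, then the noisy observation $Y$ of $X$. Given the hidden chain, the $Y_t$ are independent with the stated emission densities. By Proposition 1, $Y$ is also the process generated by $\mathcal C$. $\square$

### 6.3 Proof of Proposition 3

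The blocked $Y$ is the noisy observation of the blocked $X$ via the $\nu_u$, so point 1 is a case of Proposition 1.

For point 2, a Gram matrix is invertible iff its vectors are independent, and Fubini's theorem gives the Kronecker power. By (6), $\mathbb E[\nu_u(Y_0,\ldots,Y_{r-1})]=\sum_v\langle\nu_u,\nu_v\rangle P(v)$.

For point 3, the density of $Y_0$ is $\sum_bP(b)\nu_b$, and merging only combines two terms of this sum. $\square$

### 6.4 Proof of Proposition 4

Let $\sigma=\sum_a\nu_a$ and $h_a=\nu_a/\sigma\in[0,1]$, with $h_a=0$ where $\sigma=0$. Put $\Gamma_{ab}=\int h_a\nu_b\,dx$. For a vector $c\neq0$, linear independence gives

$$c^{\mathsf T}\Gamma c=\int_{\sigma>0}\Big(\sum_ac_a\nu_a\Big)^2\sigma^{-1}\,dx>0.$$

So $\Gamma$ is invertible, and the bounded functions $g_a=\sum_b(\Gamma^{-1})_{ab}h_b$ satisfy $\int g_a\nu_b\,dx=\delta_{ab}$. The columns of $\Gamma$ sum to one, hence so do those of $\Gamma^{-1}$. Thus $\sum_ag_a=\sum_bh_b=1$ on $\{\sigma>0\}$, where $Y_t$ lies almost surely.

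Duality implies $\int g_a(x)\tau_x\,dx=\tau_a$. By (6), the conditional density of $Y_t,\ldots,Y_{t+r-1}$ given the past is $\bar x\mapsto\mathbf 1\tau_{\bar x}w_t$. Integrating it against $g_{a_0}(x_0)\cdots g_{a_{r-1}}(x_{r-1})$ gives (4). $\square$

### 6.5 Proof of Proposition 5

We use two standard results.

- *The ergodic theorem* [3]: for a stationary ergodic process, time averages of an integrable function of the path converge almost surely to its expectation. By (4), almost surely $\tilde P(u)\to P(u)$ for every word $u$.
- *Azuma's inequality* [1]: a sum of at most $N$ martingale differences, each bounded in modulus by $b$, has modulus at least $y>0$ with probability at most $2\exp(-y^2/(2Nb^2))$.

**A nonsingular selection exists.** For a selection of size $m$, let $V,W_a$ be defined like $\tilde V,\tilde W_a$ with $P$ in place of $\tilde P$. Let $\Phi$ have rows $\mathbf 1\tau_{v_i}$ and let $\Psi$ have columns $\tau_{u_j}w_0$. By (1),

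$$V=\Phi\Psi,\qquad W_a=\Phi\tau_a\Psi.\tag{7}$$

The spaces $\operatorname{span}\{\tau_uw_0:|u|\le j\}$ have dimension one for $j=0$, and grow strictly until they are invariant under all $\tau_a$. So the one with $j=m-1$ is invariant. It must be $\mathbb R^m$, since otherwise restriction to it would give a smaller OOM. In the same way the rows $\mathbf 1\tau_v$ with $|v|<m$ span all rows, since otherwise we could factor out their common kernel. (In either reduction the evaluation functional is nonzero, so it equals $\mathbf 1$ in a suitable basis.) Completing $w_0$ and $\mathbf 1$ to bases gives a selection with $V$ invertible.

**Eventually $k\ge m$.** For this selection, $\tilde V$ is a submatrix of $\tilde H$ once $N$ is large, and $\tilde V\to V$. The $m$-th largest singular value of $\tilde H$ is at least that of $\tilde V$, so it stays bounded away from zero.

**Eventually $k\le m$.** Since $G_t(uv)=G_t(u)\,G_{t+|u|}(v)$, the entries of $\tilde H$ split as

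$$\tilde P(uv)=\mathbf 1\tau_v\Big(\frac1M\sum_{t<M}G_t(u)\,w_{t+|u|}\Big)+\frac1M\sum_{t<M}\xi_t,$$

where, by (4),

$$\xi_t=G_t(uv)-\mathbb E[\,G_t(uv)\mid Y_0,\ldots,Y_{t+|u|-1}].$$

The first term is an $m$-dimensional row depending only on $v$, times a column depending only on $u$. These terms therefore form a matrix of rank at most $m$. It suffices to show that the matrix $\Delta$ of second terms eventually has spectral norm below $N^{-1/4}$.

Let $K\ge1$ bound all $|g_a|$, so that $|\xi_t|\le2K^{2l}$. Let $d\le(n+1)^l$ be the number of rows of $\tilde H$. The quantities $l$, $d$ and $K^l$ are all $N^{o(1)}$.

Because $|v|\le l$, the variable $\xi_t$ is a function of $Y_0,\ldots,Y_{t+l+|u|-1}$. Given these values, $\xi_{t+l}$ has mean zero. So the $\xi_t$ with $t$ in one residue class modulo $l$ are martingale differences. Over all $u,v$ and all residue classes there are $ld^2$ such sums. The probability that any of them reaches $N^{2/3}$ in modulus is at most

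$$2ld^2\exp\!\big(-N^{1/3}/(8K^{4l})\big),$$

which is summable in $N$. By the Borel–Cantelli lemma, almost surely all entries of $\Delta$ are eventually at most $lN^{2/3}/M$ in modulus. Then

$$\|\Delta\|\le d\,l\,N^{2/3}/M=N^{-1/3+o(1)},$$

and (i) is proved.

**Convergence.** There are finitely many selections of size $m$, and for each of them $\tilde V\to V$ and $\tilde W_a\to W_a$. At least one has $\det V\ne0$, so for large $N$ the maximizing selection has $\det V\neq0$ too. It is therefore enough to treat one fixed selection of this kind.

By (7), $\Phi$ and $\Psi$ are invertible. Put $Q=R\Phi$. The estimate (5) converges to the model with operators $Q\tau_aQ^{-1}$ and starting vector $Qw_0$, and $\mathbf 1Q=e_1^{\mathsf T}\Phi=\mathbf 1$. For this limit, the matrix in (2) has rows $\mathbf 1Q\tau_{A_i}Q^{-1}=\mathbf 1\tau_{A_i}Q^{-1}$, so it equals $\varrho Q^{-1}$. Hence the limit has the same interpretable version as $\mathcal A$. The passage to (2) is defined and continuous near any model for which it is defined, and (ii) follows. $\square$

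### 6.6 Proof of Proposition 6

*Point 1.* Let $X$ run through $aabb\,aabb\ldots$ with a uniformly random phase. Let $\nu_a,\nu_b$ be the uniform densities on $[0,1)$ and $[1,2]$. This $X$ is the output of a four-state HMM, so $m\le4$. The matrix $(P(uv))_{u,v\in E^2}$ is $1/4$ times a permutation matrix and factors through $\mathbb R^m$, so $m=4$.

By Proposition 1, $Y$ is stationary. Given the phase, the $Y_t$ are independent, so a shift-invariant event has conditional probability 0 or 1 by Kolmogorov's zero–one law. By invariance this value is the same for all four phases. Thus $Y$ is ergodic.

At $l=1$, the matrix tested in [6, Substep 1.2], scaled to entry sum $N$, consists of the counts of the four symbol pairs. Each count is $N/4+O(1)$, so the second singular value is $O(1)$. The cutoff in [6, Eq. (12)] is the largest row sum times the mean of $\sqrt{c(1-c/N)}/c$ over the entries $c$. This is asymptotic to $(N/2)\sqrt{3/N}$ and tends to infinity. For large $N$ the matrix is therefore declared rank-deficient, and $l$ stays at 1. The remaining steps never enlarge this $2\times2$ matrix.

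*Point 2.* The procedure of [6] estimates word probabilities by applying $(T^{\otimes r})^{-1}$ to time averages of the $\nu_u$. These estimates converge by Proposition 3 and the ergodic theorem. Equation (7) holds with rows $\mathbf 1\tau_{A'_i}$ and columns $\tau_{B_j}w_0$, so $\tilde\tau_a\to\Phi\tau_a\Phi^{-1}$.

By duality, $P(X_t\ldots X_{t+|u|-1}=u)=\mathbb E[G_t(u)]$. Hence $X$ is stationary along with $Y$, and $\tilde w_0\to V\mathbf 1^{\mathsf T}=(P(A'_i))_i=\Phi w_0$. Finally $\mathbf 1\Phi=\mathbf 1$, because both rows map each of the spanning vectors $\tau_uw_0$ to $P(u)$. The last paragraph of 6.5 now applies with $Q=\Phi$. $\square$
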